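\documentclass[letterpaper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}

\begin{document}
\title{Random Tie-breaking with Stochastic Dominance:\\ A Proof by Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a strict order on finitely many alternatives, and break ties uniformly at random. We give a short proof of Meir's theorem that stochastic dominance between nonempty sets is characterized by Kelly's axiom, Monotone Duplication and Responsiveness, where Responsiveness applies to arbitrary multisets. The proof copies both sets up to a common size and compares them entry by entry. It also closes two gaps in the original argument.
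\end{abstract}

\section{Introduction}
An agent ranks a finite set $C$ of alternatives by a strict linear order $Q$, written $\succ$. We write $a\succeq b$ if $a\succ b$ or $a=b$. For a nonempty set or multiset $W$ of alternatives, let $p_W$ be the lottery that draws one entry of $W$ uniformly at random. For $u:C\to\mathbb R$, let $u(W)$ be the mean of $u$ under $p_W$. The utility $u$ is \emph{consistent} with $Q$ if $a\succ b$ implies $u(a)>u(b)$.

An \emph{upper set} is a set of the form $U=\{c\in C: c\succeq a\}$. We say that $X$ \emph{stochastically dominates} $Y$ if $p_X(U)\geq p_Y(U)$ for all upper sets $U$, with strict inequality for at least one.\footnote{This is the usual definition. In \citep{meir} the inequality is printed as strict for every upper set, which is impossible at $U=C$.}

For example, let $C=\{1,\ldots,6\}$ with larger numbers preferred, and let $X=\{2,3,5,6\}$ and $Y=C$. The sets have different sizes, but repeating all elements of a set equally often leaves its lottery unchanged. So we may compare the rows
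\[
\begin{array}{c|cccccccccccc}
X&2&2&2&3&3&3&5&5&5&6&6&6\\
Y&1&1&2&2&3&3&4&4&5&5&6&6
\end{array}
\]
The top row is at least as good in every column and better in some, so $X$ stochastically dominates $Y$. Our proof reads everything off such a table.

\subsection{Axioms}
An \emph{extension} of $Q$ is a reflexive and transitive relation $\succeq$ on nonempty sets (in Section~\ref{sec:plurality}) or on nonempty finite multisets (in Section~\ref{sec:all}). Its strict part is $\succ$ and its symmetric part is $\sim$. A comparison is \emph{entailed} by $Q$, a list of axioms and transitivity if it holds in every extension that satisfies these axioms. Our proofs give explicit chains, so the results also hold if ``entailed'' means ``derivable by a finite chain of axioms''. Below, $W+a$ is $W$ with one copy of $a$ added.

\begin{center}
\begin{tabular}{|l|p{2.7cm}|p{7cm}|}
\hline
Axiom & Source & Requirement\\
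\hline\hline
\textbf{K} & \citet{kelly} & If $a\succeq b$ for all $a\in X$, $b\in Y$, then $X\succeq Y$. The same holds with $\succ$ in both places.\\
\hline
\textbf{G} & \citet{gardenfors} & If $a$ is above all of $X$, then $\{a\}\succ X+a\succ X$. If $a$ is below all of $X$, then $X\succ X+a\succ\{a\}$.\\
\hline
\textbf{R} & \citet{roth} & $a\succeq b$ if and only if $W+a\succeq W+b$ for all $W$. The same holds with $\succ$ in both places.\\
\hline
\end{tabular}
\end{center}

For sets, the $W$ in Axiom~R ranges over the subsets of $C\setminus\{a,b\}$. For multisets, it ranges over all finite multisets. \citet{meir} prints the condition $a,b\notin W$ in both settings, but his proof for multisets does not observe it. It has to be dropped: by Observation~\ref{obs:R}, the theorem is false even if we keep only $b\notin W$. Axiom~G is used only for Plurality.\footnote{Meir's table lists the first half of G, and his proof uses both halves.} The remaining axiom, Monotone Duplication (MD), appears in Section~\ref{sec:all}.

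\subsection{Contribution}
We reprove both results of \citep{meir}.
\begin{enumerate}
\item For two Plurality outcomes that one voter can move between, K+G+R characterize stochastic dominance (Proposition~\ref{prop:plurality}; see also \citep{mprj}).
\item For any two nonempty sets, K+MD+R on multisets characterize stochastic dominance (Theorem~\ref{th:main}, which is Meir's Theorem~4). The entire proof consists of Lemma~\ref{lem:rows} and two further steps.
\end{enumerate}

The only earlier proof of the second result that we know is Meir's. It cuts the larger set into blocks of unequal sizes, merges each block into one element of the smaller set, and applies MD to the block sizes. This needs the sizes to be monotone, which can fail: in the example above they are $2,1,2,1$. That proof also infers the soundness of MD from that of G, although MD is the stronger axiom and needs its own check.

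We enlarge both sets instead. All copy numbers within a set are then equal, and the derivation of $X\succ Y$ needs no blocks, no rounding, and no case distinction on sizes or on the source of strictness. The rounding in Meir's definition of match-domination turns out to be a column index.

The ingredients are classical. Replicating a population goes back to \citet{dalton}. Comparing sorted lists entry by entry is the rank dominance of \citet{saposnik}, a finite form of the comparison of quantiles. For sets of equal size, the equivalence of stochastic dominance, utility dominance and responsiveness is known; see \citet[Theorem~1]{aziz}. Meir also uses threshold utilities and, for sets of equal size, one-at-a-time exchanges. Identity~\eqref{eq:cheb} is the standard proof of Chebyshev's sum inequality \citep{hlp}. Our contribution is to combine these ideas, and we use no outside result without proof.

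\section{Match-Domination and Better-Replies in Plurality}\label{sec:plurality}

Let $X=\{x_1\prec\cdots\prec x_k\}$ and $Y=\{y_1\prec\cdots\prec y_\ell\}$ be nonempty subsets of $C$.

\begin{definition}[\citealp{meir}]
For $k\leq\ell$, put $r_j=\ceil{j\ell/k}$ and divide $Y$ into the nonempty blocks $Y_j=\{y_i: r_{j-1}<i\leq r_j\}$, $j=1,\ldots,k$. Then $X$ \emph{match-dominates} $Y$ if
\begin{itemize}
\item[(I)] $x_j\succeq y$ for every $j$ and every $y\in Y_j$, and
\item[(II)] one of these comparisons is strict, or $k$ does not divide $\ell$.
\end{itemize}
For $k>\ell$, the term means that $Y$ match-dominates $X$ once $Q$ is reversed.
\end{definition}

For any $k$ and $\ell$, form a table with $N=k\ell$ columns. The top row lists each element of $X$ exactly $\ell$ times and the bottom row lists each element of $Y$ exactly $k$ times, both from worst to best. Thus column $t$ has entries
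\[
\bar x_t=x_{\ceil{t/\ell}},\qquad \bar y_t=y_{\ceil{t/k}}.
\]
In a uniformly random column, the top entry has law $p_X$ and the bottom entry has law $p_Y$. The rows coincide exactly when $X=Y$. Consider the condition
\begin{equation}
X\neq Y\quad\text{and}\quad \bar x_t\succeq\bar y_t\ \text{ for all } t\leq N.\tag{$*$}
\end{equation}

\begin{lemma}\label{lem:rows}
For nonempty $X,Y\subseteq C$, each of the following is equivalent to $(*)$.
\begin{itemize}
\item[(a)] $X$ stochastically dominates $Y$.
\item[(b)] $u(X)>u(Y)$ for all $u$ consistent with $Q$.
\item[(c)] $X$ match-dominates $Y$.
\end{itemize}
\end{lemma}
\begin{proof}
If $X=Y$, all four conditions fail. So let $X\neq Y$.

$(*)\Rightarrow$ (a), (b). Some column $s$ has $\bar x_s\succ\bar y_s$. Averaging $u$ over the columns gives (b). Averaging the indicator of an upper set $U$ gives $p_X(U)\geq p_Y(U)$, and column $s$ makes this strict for $U=\{c:c\succeq\bar x_s\}$.

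(a) or (b) $\Rightarrow(*)$. Suppose that $\bar x_t\prec\bar y_t$ for some $t$. The upper set $U=\{c:c\succeq\bar y_t\}$ contains $\bar y_t,\ldots,\bar y_N$ and none of $\bar x_1,\ldots,\bar x_t$. Hence $p_X(U)<p_Y(U)$, and (a) fails. So does (b): take $u=\mathbf 1_U+\varepsilon v$, with $v$ consistent and $\varepsilon>0$ small.

$(*)\Leftrightarrow$ (c). Exchanging $X$ with $Y$ and reversing $Q$ swaps the rows and reads them backwards, which preserves $(*)$. So assume $k\leq\ell$. The last column with top entry $x_j$ is column $j\ell$, and its bottom entry is $y_{\ceil{j\ell/k}}=y_{r_j}=\max Y_j$. As the bottom row is sorted, $(*)$ holds if and only if $x_j\succeq\max Y_j$ for all $j$, which is (I). Finally, (I) implies (II), since otherwise $Y_j=\{x_j\}$ for all $j$ and $X=Y$.
\end{proof}

The lemma also gives the characterization of better-replies, which is not needed in Section~\ref{sec:all}.

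\begin{proposition}\label{prop:plurality}
Let $X$ and $Y$ be the sets of Plurality winners in two profiles that differ in one vote. Then (a), (b) and (c) are each equivalent to the entailment of $X\succ Y$ by $Q$, Axioms~K+G+R and transitivity.
\end{proposition}
\begin{proof}
For a consistent $u$, ranking sets by their mean utility satisfies K, G and R. So entailment implies (b).

Conversely, assume (b), and hence $(*)$. If $X=\{x\}$, then $(*)$ says that $x\succeq y$ for all $y\in Y$ and that $Y\neq\{x\}$. Apply K if $x\notin Y$, and G if $x\in Y$. A singleton $Y$ is treated symmetrically.

Otherwise, let $W$ be the set of winners when the changing vote is removed. A vote for $c$ produces $\{c\}$, $W\cup\{c\}$ or $W$. So, with $a,b\notin W$, three cases remain.
\begin{itemize}
\item $X=W+a$ and $Y=W+b$. Then (b) gives $a\succ b$, and R applies.
\item $X=W+a$ and $Y=W$. Then (b) gives $u(a)>u(W)$ for all consistent $u$. By Lemma~\ref{lem:rows} for $\{a\}$ and $W$, the alternative $a$ is above all of $W$, and G applies.
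\item $X=W$ and $Y=W+a$. Symmetrically, $a$ is below all of $W$, and G applies.\qedhere
\end{itemize}
\end{proof}

\section{Characterizing Stochastic Dominance for All Pairs of Sets}\label{sec:all}
From now on, extensions compare multisets.

\begin{definition}[\citealp{meir}]
An extension satisfies \emph{Monotone Duplication} (\textbf{MD}) if, whenever $A=\{a_1\prec\cdots\prec a_n\}$ is a set and $B$ is a nonempty multiset made of $h_j\geq0$ copies of each $a_j$:
\begin{enumerate}
\item $h_1\leq\cdots\leq h_n$ implies $B\succeq A$;
\item $h_1\geq\cdots\geq h_n$ implies $A\succeq B$;
\item in both cases, the comparison is strict unless $h$ is constant.\footnote{With repetitions in $A$, clause~3 would give $\{a\}\succ\{a,a\}\succ\{a\}$. One may allow repetitions and impose clause~3 only when $a_1\neq a_n$. The proof of Theorem~\ref{th:main} covers that version too.}
\end{enumerate}
\end{definition}

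\begin{theorem}\label{th:main}
Let $Q$ be a strict linear order on a finite set $C$. For nonempty sets $X,Y\subseteq C$, the following are equivalent.
\begin{enumerate}
\item $X$ stochastically dominates $Y$.
\item $Q$, Axioms~K+MD+R (with R applied to all multisets) and transitivity entail $X\succ Y$.
\item $u(X)>u(Y)$ for all $u$ consistent with $Q$.
\item $X$ match-dominates $Y$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rows}, each of (1), (3) and (4) is equivalent to $(*)$.

$(*)\Rightarrow$ (2). Turn the top row into the bottom row one entry at a time, through the multisets
\[
Z_t=\{\bar y_1,\ldots,\bar y_t,\bar x_{t+1},\ldots,\bar x_N\},\qquad t=0,\ldots,N.
\]
A constant $h$ meets the first two clauses of MD, so $X\sim Z_0$ and $Z_N\sim Y$. By R,
\[
X\sim Z_0\succeq Z_1\succeq\cdots\succeq Z_N\sim Y.
\]
The step at a column where the rows differ is strict, so $X\succ Y$.

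(2) $\Rightarrow$ (3). Fix a consistent $u$ and rank multisets by their mean utility. It suffices to check that this extension satisfies the axioms. K holds because a mean lies between the smallest and largest values. R holds because $u(W+a)-u(W+b)=(u(a)-u(b))/(|W|+1)$. For $A$ and $B$ as in MD,
\begin{equation}\label{eq:cheb}
n\,|B|\,\bigl(u(B)-u(A)\bigr)=\sum_{i<j}(h_j-h_i)\bigl(u(a_j)-u(a_i)\bigr),
\end{equation}
since both sides expand to $n\sum_j h_ju(a_j)-\sum_i h_i\sum_j u(a_j)$. Every term on the right is nonnegative if $h$ is non-decreasing, and nonpositive if $h$ is non-increasing. In both cases the term $(i,j)=(1,n)$ is nonzero unless $h$ is constant. This is MD.
\end{proof}

The chain above uses only R and the case of MD with constant $h$. Hence the theorem remains true if K and the rest of MD are deleted.

We end by justifying our reading of Axiom~R.

\begin{observation}\label{obs:R}
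Theorem~\ref{th:main} is false if R gives $W+a\succeq W+b$ for $a\succ b$ only when $b\notin W$, and hence also if it requires $a,b\notin W$.
\end{observation}
\begin{proof}
Take $X=\{2,3,5,6\}$ and $Y=C=\{1,\ldots,6\}$ from the introduction, so that (1) holds. Consider chains in which each step is a weak comparison prescribed by K, MD or the restricted R. The mean of a consistent utility never rises along a chain, so no chain reverses a strict step. Thus the relation ``there is a chain from $A$ to $B$'' is an extension satisfying these axioms, and it suffices to show that no chain leads from $X$ to $Y$.

Suppose that one does, and let $u$ be the indicator of $\{4,5,6\}$. This $u$ is a limit of consistent utilities, so its mean never rises either. Since $u(X)=u(Y)=1/2$, every multiset in the chain has mean $1/2$, and so meets both $\{1,2,3\}$ and $\{4,5,6\}$. This rules out steps by K. In a step by MD, the left side of \eqref{eq:cheb} vanishes and $u(a_n)-u(a_1)=1$. Hence $h_1=h_n$, so $h$ is constant and the lottery does not change.

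Now follow the chain backwards from $Y$, where every probability is $1/6$. Passing from $W+b$ to $W+a$ with $b\notin W$ moves the whole probability of $b$ to $a$. So all probabilities remain integer multiples of $1/6$, whereas $p_X(\{2\})=1/4$.
\end{proof}

\end{document}
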